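# Sharp Bias Bounds for Annealed Mutual Information Estimation with Imperfect Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Annealed importance sampling (AIS) gives upper and lower bounds on a log partition function, and hence on mutual information (MI). Brekelmans et al. (2022) showed that, with $T$ linearly spaced temperatures, these bounds differ by $J/T$, where $J$ is the symmetrized KL divergence between the initial distribution and the posterior. Their result assumes that every transition returns an exact, independent sample. We assume only that each transition contracts KL divergence by a factor $\eta<1$, and show that each bound then has bias at most $c(\eta)J/T$ for every $T$, with an explicit $c(\eta)\le\frac{1+\eta}{1-\eta}$. No smoothness or tail condition is needed beyond $J<\infty$. The constant $c(\eta)$ is optimal for every $\eta\in(0,1)$ and any fixed number of chains, and a spectral gap cannot replace KL contraction. The upper bound extends to all slowly varying schedules. With an exponential schedule started at the prior, it gives an MI sandwich of width $O\big(I\log(1+\bar J/I)/((1-\eta)T)\big)$, where $I$ is the true MI and $\bar J$ is the mean of $J$. For a single chain, no schedule improves this rate in general.

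## 1 Introduction

When the joint density $p(x,z)$ is known, estimating $I(x;z)$ reduces to estimating $\log p(x)$. Forward and backward AIS chains (Neal, 2001; Grosse et al., 2015) bound this quantity from both sides. Brekelmans et al. (2022) developed multi-sample versions of these bounds and found that they can resolve hundreds of nats of MI. Their explanation is their Prop. 3.1, a finite-$T$ counterpart of a result of Grosse et al. (2013). For a geometric path, a linear schedule and *perfect transitions*,

$$\mathrm{EUBO}_{\rm AIS}-\mathrm{ELBO}_{\rm AIS}=\frac JT,\qquad J:=D_{\rm KL}[\pi_T\|\pi_0]+D_{\rm KL}[\pi_0\|\pi_T].\tag{1}$$

Perfect transitions require exact sampling from every intermediate distribution, which is usually as hard as the original problem. Analyses that avoid this assumption (Chehab et al., 2025; W. Guo et al., 2026; Patel et al., 2026) replace $J$ by smoothness constants, transport costs or drift functions. The quantity $J$ can also exceed the MI by several orders of magnitude.

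In this work, we show that the bound $J/T$ survives imperfect mixing, and we determine the exact worst-case price. Sec. 2 relates the bias of AIS to the lag of the chain, for arbitrary invariant kernels. Sec. 3 gives the main bound, shows that its constant is optimal, and shows that it fails under a spectral gap alone. Sec. 4 replaces $J$ by the MI itself, up to a logarithm.

### 1.1 Problem Setting

Fix $x$ and suppress it where possible. Let $\pi_0$ be a normalized initial distribution on a standard Borel latent space, and define

$$\ell(z):=\log\frac{p(x,z)}{\pi_0(z)},\qquad \psi(\beta):=\log\mathbb E_{\pi_0}e^{\beta\ell},\qquad \pi^\beta:=\pi_0\,e^{\beta\ell-\psi(\beta)}.$$

Then $\psi(0)=0$ and $\psi(1)=\log p(x)$. A schedule is a sequence $0=\beta_0<\dots<\beta_T=1$. We write $\delta_t=\beta_{t+1}-\beta_t$ and $\pi_t=\pi^{\beta_t}$, so that $\pi_T$ is the posterior. We assume $J<\infty$ throughout.

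For $1\le t<T$, let $M_t$ be a $\pi_t$-invariant kernel with time reversal $\tilde M_t$.

- The *forward chain* draws $z_1\sim\pi_0$ and $z_{t+1}\sim M_t(z_t,\cdot)$.
- The *backward chain* draws $z_T\sim\pi_T$ and $z_t\sim\tilde M_t(z_{t+1},\cdot)$.

The log weight is $\log w=\sum_{t=1}^T\delta_{t-1}\ell(z_t)$. Its forward mean is $\mathrm{ELBO}_{\rm AIS}$ and its backward mean is $\mathrm{EUBO}_{\rm AIS}$. (Brekelmans et al. include an extra state $z_0$, which does not affect the weight.)

Their two practical $K$-sample constructions are as follows.

- **Independent Multi-Sample AIS (IM-AIS)** uses $\mathbb E\log\frac1K\sum_kw_k$. The ELBO takes $K$ independent forward chains. The EUBO replaces one of them by a backward chain.
- **Coupled Reverse Multi-Sample AIS (CR-AIS)** uses $-\mathbb E\log\frac1K\sum_kw_k^{-1}$. The EUBO takes $K$ backward chains from one posterior sample. The ELBO takes one forward chain and $K-1$ backward chains from its endpoint.

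They prove (their Apps. E.3 and H.3) that both constructions satisfy

$$\mathrm{ELBO}_{\rm AIS}\le\mathrm{ELBO}\le\log p(x)\le\mathrm{EUBO}\le\mathrm{EUBO}_{\rm AIS},\tag2$$

and that

$$\mathrm{EUBO}_{\text{IM-AIS}}\ge\mathrm{EUBO}_{\rm AIS}-\log K,\qquad\mathrm{ELBO}_{\text{CR-AIS}}\le\mathrm{ELBO}_{\rm AIS}+\log K.\tag3$$

For any of these methods, we write

$$G^-:=\log p(x)-\mathrm{ELBO},\qquad G^+:=\mathrm{EUBO}-\log p(x).$$

The resulting MI bounds are $I_U=I(x;z)+\mathbb E_{p(x)}G^-$ and $I_L=I(x;z)-\mathbb E_{p(x)}G^+$.

## 2 Bounding the AIS Gap via the Lag of the Chain

The geometric path is an exponential family (Grosse et al., 2013; Brekelmans et al., 2020). Since $J<\infty$, the function $\ell$ is integrable under $\pi_0$ and $\pi_T$. By dominated convergence, the convex function $\psi$ is continuously differentiable on $[0,1]$, with $\psi'(\beta)=\mathbb E_{\pi^\beta}\ell$. We extend $\psi$ to $\mathbb R$ by its tangent lines at $0$ and $1$.

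Let $\mu_t$ be the law of $z_{t+1}$ in the forward chain, and set

$$m_t:=\mathbb E_{\mu_t}\ell,\qquad a_t:=D_{\rm KL}[\mu_{t-1}\|\pi_t],\qquad b_t:=D_{\rm KL}[\mu_t\|\pi_t].$$

Thus $a_t$ and $b_t$ measure the lag before and after applying $M_t$, and $b_0=0$.

**Proposition 2.1 (Gap and Lag).** *For any schedule and any invariant kernels, these quantities are finite, and single-sample AIS satisfies*

$$G^-=\psi(1)-\sum_{t=0}^{T-1}\delta_tm_t=a_T+\sum_{t=1}^{T-1}(a_t-b_t).\tag4$$

*Moreover, for $0\le t<T$ we have $m_t\ge\psi'(0)$ and*

$$(\beta_t-\beta)\,m_t\ \ge\ \psi(\beta_t)-\psi(\beta)-b_t\qquad\text{for every real }\beta<\beta_t.\tag5$$

See App. A for a proof. Eq. (4) is the standard decomposition of dissipated work; see Vaikuntanathan & Jarzynski (2009) for its relation to lag. For $\beta\ge0$, Eq. (5) is the Gibbs variational principle at an earlier temperature. Its extension to negative $\beta$, where $\mathbb E_{\pi_0}e^{\beta\ell}$ may be infinite, is what lets us avoid tail conditions.

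**Backward Chains.** The backward chain is the forward chain of a reversed problem, with initial distribution $\pi_T$, log ratio $-\ell$, schedule $1-\beta_{T-t}$ and kernels $\tilde M_{T-t}$. This reversal preserves $J$ and exchanges $G^-$ and $G^+$. Applying $m_t\ge\psi'(0)$ to both problems gives $G^-+G^+\le J$ for arbitrary invariant kernels.

## 3 AIS Bounds with Imperfect Transitions

### 3.1 Contractive Transitions

We call the transitions *$\eta$-contractive* if, for $1\le t<T$ and every distribution $\mu$,

$$D_{\rm KL}[\mu M_t\|\pi_t]\le\eta\,D_{\rm KL}[\mu\|\pi_t],\qquad D_{\rm KL}[\mu\tilde M_t\|\pi_t]\le\eta\,D_{\rm KL}[\mu\|\pi_t].\tag6$$

This is a strong data processing inequality (Ahlswede & Gács, 1976). The two conditions coincide for reversible kernels, and perfect transitions have $\eta=0$. Other examples include the following.

- If $M_t(z,\cdot)\ge\gamma\pi_t$ for all $z$, then $\eta=1-\gamma$ works, by convexity and data processing.
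- Langevin diffusion run for time $\tau$ has $\eta=e^{-2\tau/C}$, provided $\mathrm{Ent}_{\pi_t}(f^2)\le2C\,\mathbb E_{\pi_t}\|\nabla f\|^2$ for all smooth $f$ (Bakry et al., 2014).
- One random-scan Gibbs coordinate update on $\mathbb R^n$ has $\eta=1-1/(\kappa n)$, provided $\mathrm{Id}\preceq-\nabla^2\log\pi_t\preceq\kappa\,\mathrm{Id}$ (Ascolani et al., 2024).

For $\eta\in[0,1)$, define

$$r:=\frac\eta{1-\eta},\qquad h:=\max\{1,\lceil2r\rceil\},\qquad c=c(\eta):=\frac{h(h+1)}{2(h-r)}.\tag7$$

On the interval $\frac{h-1}2\le r\le\frac h2$, the last expression is increasing and convex in $r$. Its endpoint values are $h$ and $h+1$, which agree with $1+2r$. Also $2(h-r)(1+r)\le(h+1)^2/2\le h(h+1)$. Hence $c$ is continuous, and

$$\max\Big\{h,\frac1{1-\eta}\Big\}\le c(\eta)\le\frac{1+\eta}{1-\eta}.\tag8$$

### 3.2 Linear Bias Reduction

We call a schedule *$\alpha$-regular* if $|\log(\delta_{t+1}/\delta_t)|\le\alpha$ for all consecutive steps. The linear schedule has $\alpha=0$. A schedule $\beta_t=\varphi(t/T)$ with Lipschitz $\log\varphi'$, such as a sigmoid schedule, has $\alpha=O(1/T)$.

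Under perfect transitions, the single-sample sandwich has width

$$\Gamma:=\sum_{t=0}^{T-1}\delta_t\big(\psi'(\beta_{t+1})-\psi'(\beta_t)\big).$$

For the linear schedule, $\Gamma=J/T$. Our main result compares the true gaps with this ideal value.

**Proposition 3.1 (Complexity in $T$ with Imperfect Transitions).** *Suppose the transitions are $\eta$-contractive and the schedule is $\alpha$-regular, with $c\alpha<1$. Then for all $T,K\ge1$, single-sample AIS, IM-AIS and CR-AIS satisfy*

$$\max\{G^-,G^+\}\le\frac{c}{(1-c\alpha)^2}\,\Gamma.$$

*In particular, for the linear schedule,*

$$\max\{G^-,G^+\}\le c(\eta)\,\frac JT\le\frac{1+\eta}{1-\eta}\cdot\frac JT.\tag9$$

See App. B for a proof. By Eq. (4), contraction bounds the total lag $\sum_tb_t$ by $rG^-$. In the other direction, Eq. (5) at $\beta_{t-h}$ gives $G^-\le\frac1h\sum_tb_t+\frac{h+1}{2}\frac JT$ for the linear schedule. Combining the two yields Eq. (9). Closing a loop with the entropy inequality in this way is in the spirit of the relative entropy method (Yau, 1991).

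### 3.3 Optimality of the Constant

**Proposition 3.2 (Sharpness for Every $\eta$ and $K$).** *Let $\eta\in(0,1)$, $K\ge1$ and $\varepsilon>0$. For every sufficiently large $T$, there are a problem on a finite latent space with $J>0$ and reversible $\eta$-contractive transitions such that, under the linear schedule,*

$$\min\{G^-,G^+\}\ge\big(c(\eta)-\varepsilon\big)\frac JT$$

*for single-sample AIS, IM-AIS and CR-AIS.*

See App. C for a proof. The best constant in a bound of the form $\mathrm{EUBO}-\mathrm{ELBO}\le\text{const}\cdot J/T$ is therefore exactly $2c(\eta)$.

One might hope to weaken Eq. (6) to a spectral gap. This is impossible, even for kernels that are nearly perfect in $L^2$.

**Proposition 3.3 (A Spectral Gap Does Not Suffice).** *For any $T$, any schedule, any $K$ and any $\varepsilon>0$, there are a finite problem with $J>0$ and reversible transitions whose nontrivial eigenvalues all lie in $[-\varepsilon,\varepsilon]$, such that all three methods have*

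$$G^-+G^+\ge(1-\varepsilon)J.$$

See App. D for a proof. Since $G^-+G^+\le J$ always holds, these kernels are essentially as bad as not moving at all. Both examples can be realized as MI problems with $\pi_0=p(z)$ (App. C.4).

### 3.4 Discussion

**Relationship with Perfect Transitions.** As $\eta\downarrow0$, the optimal sandwich constant $2c(\eta)$ tends to $2$, whereas Eq. (1) has constant $1$. By Prop. 3.2, this jump is real. An arbitrarily small imperfection can double the sandwich, and it cannot do much more.

**Relationship with Other Analyses of Imperfect Mixing.** The closest result we know is that of Patel et al. (2026, Thms. 3.4 and 3.8). They prove $O(1/T)$ forward bias under drift and minorization conditions, domination of the score by the drift function, and Lipschitz dependence of the kernel on $\beta$. Their constant depends on all of these inputs. Eq. (9) depends only on $\eta$ and $J$, has the optimal constant, and needs no relation between successive kernels. Neither set of assumptions contains the other: they treat Metropolis kernels that need not satisfy Eq. (6), and they also prove a central limit theorem.

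For Langevin dynamics, Chehab et al. (2025) bound the KL divergence of the final marginal under log-Sobolev, smoothness and dissipativity conditions. W. Guo et al. (2026) give constant-probability guarantees for the normalizing constant in terms of a Wasserstein action. Bäumer et al. (2019) compute the leading $1/T$ term of the dissipation under partial thermalization.

**Effect of $K$ and $T$.** Brekelmans et al. (2022) showed that two of the four multi-sample bounds gain at most $\log K$, which leaves room for larger gains in the other two. Prop. 3.2 shows that no fixed $K$ improves the worst-case constant for any of the four. This supports their recommendation to spend serial computation on $T$.

## 4 Estimating Mutual Information in Nearly Linear Time

We now average over $x$, assuming that Eq. (6) holds with the same $\eta$ for almost every $x$. Let

$$\bar J:=\mathbb E_{p(x)}J,\qquad\bar A:=\mathbb E_{p(x)}D_{\rm KL}[\pi_T\|\pi_0],$$

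and suppose $0<\bar A\le\bar J<\infty$. Here $\bar A$ is the gap of the Barber–Agakov lower bound with proposal $\pi_0$. It equals $I:=I(x;z)$ when $\pi_0=p(z)$.

**Corollary 4.1 (Complexity in the Mutual Information).** *Let $\beta_t=(e^{\lambda t/T}-1)/(e^\lambda-1)$, with $\lambda>0$ and $T\ge5c\lambda$. For all three methods and every $K$,*

$$I_U-I_L\le\frac{4c\lambda}T\Big(\bar A+\frac{\bar J}{e^\lambda-1}\Big).$$

*In particular, for $\pi_0=p(z)$ and $\lambda=\log(1+\bar J/I)$,*

$$I_U-I_L\le\frac{8\,c(\eta)\,I\log(1+\bar J/I)}T.\tag{10}$$

See App. E.1 for a proof. The schedule need not use the unknown $I$. The choice $\lambda=\log(1+\bar J)$ gives width at most $4c\lambda(I+1)/T$, and $\bar J=\mathbb E_{p(x,z)}\ell-\mathbb E_{p(x)\pi_0}\ell$ is a difference of two directly sampled expectations.

For scale, the CIFAR GAN100 model in Table 1 of Brekelmans et al. (2022) has $I\approx480$ and $\bar J\approx10^7$. At these values, Eq. (10) is about $500$ times smaller than the linear-schedule bound $2c\bar J/T$.

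As an example with explicit kernels, take a standard Gaussian prior on $\mathbb R^n$ and a likelihood with $0\preceq-\nabla_z^2\log p(x|z)\preceq(\kappa-1)\mathrm{Id}$. One Gibbs coordinate update per temperature gives $c\le2\kappa n$. Hence $I_U-I_L\le16\kappa nI\lambda/T$ whenever $T\ge10\kappa n\lambda$, with $\lambda=\log(1+\bar J/I)$.

**Proposition 4.2 (No Schedule Improves the Rate).** *Let $z\sim\mathcal N(0,\mathrm{Id}_n)$ and $x|z\sim\mathcal N(\sqrt\gamma\,z,\mathrm{Id}_n)$, with $\gamma\ge e^2-1$ and $\pi_0=p(z)$. Let $M_t$ stay in place with probability $\eta$ and otherwise sample from $\pi_t$. These transitions are $\eta$-contractive. For every schedule, even one depending on $x$, single-sample AIS satisfies*

$$I_U-I_L\ge\frac{I\log(1+\bar J/I)}{1+(1-\eta)(T-1)}.$$

See App. E.2 for a proof. By Eq. (8), this matches Eq. (10) within a factor of $32$ throughout its range of $T$.

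**Relationship with Cooling Schedules.** Geometric spacing of temperatures goes back at least to Neal (2001). With exact samples, costs that are linear in the log partition ratio and logarithmic or polylogarithmic in the energy range are familiar from approximate counting (Štefankovič et al., 2009; Kolmogorov, 2018; H. Guo et al., 2026). Our estimate of $\Gamma$ is an elementary bound of that type. Likewise, Prop. 4.2 adapts the usual thermodynamic length argument (Grosse et al., 2013; Syed et al., 2024). Prop. 3.1 is what transfers such rates to a chain that makes one imperfect move per temperature.

## 5 Conclusion

We have extended the linear bias reduction of AIS from perfect transitions to KL-contractive transitions, with the optimal constant for the linear schedule. With an exponential schedule, the number of transitions needed to sandwich the MI is nearly linear in its value. These results concern the expected bounds. We have not verified Eq. (6) for the Metropolized Hamiltonian kernels used with deep generative models, and Prop. 3.3 shows that a spectral gap alone would not give a bound of this form.

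# Appendix

## A Proof of Prop. 2.1 (Gap and Lag)

*Finiteness.* We show by induction that $b_t<\infty$ and $\ell\in L^1(\mu_t)$ for $0\le t<T$. This holds at $t=0$. Whenever it holds at $t$, for every $\beta\in[0,1]$ we have

$$D_{\rm KL}[\mu_t\|\pi^\beta]=\psi(\beta)-F_t(\beta),\qquad F_t(\beta):=\psi(\beta_t)-b_t+(\beta-\beta_t)m_t.\tag{11}$$

Thus $a_{t+1}<\infty$. If $t+1<T$, data processing gives $b_{t+1}\le a_{t+1}$. Since $0<\beta_{t+1}<1$, the function $e^{\epsilon|\ell|}$ is $\pi_{t+1}$-integrable for small $\epsilon>0$. The Donsker–Varadhan inequality then gives

$$\epsilon\,\mathbb E_{\mu_{t+1}}|\ell|\le b_{t+1}+\log\mathbb E_{\pi_{t+1}}e^{\epsilon|\ell|}<\infty.$$

*Eq. (4).* Taking $\beta=\beta_{t+1}$ in Eq. (11) gives $a_{t+1}-b_t=\psi(\beta_{t+1})-\psi(\beta_t)-\delta_tm_t$. Sum over $t$ and use $b_0=0$.

*Eq. (5).* We claim that $m_t\ge m_0$ and that $F_t(\beta)\ge\beta m_0$ for all $\beta\ge\beta_t$. At $t=0$ we have $F_0(\beta)=\beta m_0$. If the claim holds at $t-1$, then $b_t\le a_t$ gives

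$$F_t(\beta_t)\ge F_{t-1}(\beta_t)\ge\beta_tm_0.$$

On the other hand, $F_t(0)\le\psi(0)=0$ by Eq. (11). The slope $m_t$ of the affine function $F_t$ is therefore at least $m_0$, and the claim follows.

Eq. (11) shows that $F_t\le\psi$ on $[0,1]$. For $\beta<0$, since $m_0=\psi'(0)$,

$$F_t(\beta)=F_t(0)+\beta m_t\le\beta m_0=\psi(\beta).$$

Hence $F_t\le\psi$ on $(-\infty,1]$, which gives Eq. (5). $\square$

## B Proof of Prop. 3.1 (Complexity in $T$ with Imperfect Transitions)

By Eq. (2), it suffices to treat $K=1$. The reversal in Sec. 2 preserves $\Gamma$, $\alpha$ and $\eta$, so it suffices to bound $G^-$.

Extend the schedule to all $t\in\mathbb Z$ by setting $\delta_t=\delta_0$ for $t<0$ and $\delta_t=\delta_{T-1}$ for $t\ge T$. It remains $\alpha$-regular. Define

$$v_t:=\psi'(\beta_t),\qquad s_t:=\frac{\psi(\beta_{t+1})-\psi(\beta_t)}{\delta_t}.$$

Convexity gives $v_t\le s_t\le v_{t+1}$. Since $\psi$ is affine on each side of $[0,1]$, we have $\Gamma=\sum_{t\in\mathbb Z}\delta_t(v_{t+1}-v_t)$.

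*The gap controls the lag.* The inequality $b_t\le\eta a_t$ is equivalent to $b_t\le r(a_t-b_t)$. By Eq. (4),

$$\sum_{t=0}^{T-1}b_t\le rG^-.\tag{12}$$

*The lag controls the gap.* Eq. (5) at $\beta=\beta_{t-h}$ reads $\sum_{i=1}^h\delta_{t-i}(s_{t-i}-m_t)\le b_t$. Therefore

$$\Big(\sum_{i=1}^h\delta_{t-i}\Big)(s_t-m_t)\le b_t+R_t,\qquad R_t:=\sum_{i=1}^h\delta_{t-i}(s_t-s_{t-i})\ge0.$$

Regularity gives

$$\sum_{i=1}^h\frac{\delta_{t-i}}{\delta_t}\ge\sum_{i=1}^he^{-i\alpha}\ge h-\alpha\frac{h(h+1)}2=:H,$$

and $H-r=(h-r)(1-c\alpha)>0$. Since $b_t+R_t\ge0$, it follows that $H\delta_t(s_t-m_t)\le b_t+R_t$, whatever the sign of $s_t-m_t$. Summing over $0\le t<T$ and using Eqs. (4) and (12),

$$(h-r)(1-c\alpha)\,G^-\le\sum_{t=0}^{T-1}R_t.\tag{13}$$

*Summing the remainder.* Put

$$g_k:=\delta_k(v_{k+1}-s_k)+\delta_{k+1}(s_{k+1}-v_{k+1}),\qquad\text{so that}\qquad\sum_{k\in\mathbb Z}g_k=\Gamma.$$

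For $0\le j<h$, we have $\delta_u\le e^{h\alpha}\min\{\delta_{u+j},\delta_{u+j+1}\}$, and hence $\delta_u(s_{u+j+1}-s_{u+j})\le e^{h\alpha}g_{u+j}$. Writing $u=t-i$ and telescoping $s_t-s_{t-i}$,

$$\sum_{t=0}^{T-1}R_t\le\sum_{i=1}^h\sum_{j=0}^{i-1}\sum_{u\in\mathbb Z}\delta_u(s_{u+j+1}-s_{u+j})\le e^{h\alpha}\,\frac{h(h+1)}2\,\Gamma.$$

By Eq. (8), $e^{h\alpha}\le e^{c\alpha}\le(1-c\alpha)^{-1}$. Substituting into Eq. (13) completes the proof. $\square$

## C Proof of Prop. 3.2 (Sharpness)

We construct a moving energy well that the chain trails at the largest mean distance allowed by contraction. The kernels are first specified at zero temperature.

### C.1 Reversible Contractive Kernels at Low Temperature

**Lemma C.1.** *Let $S$ be finite, let $U:S\to[0,\infty)$ have a nonempty zero set $S_0$, and let $\theta\in(0,1)$. Suppose a stochastic matrix $N$ satisfies the following.*

1. *From $k\in S_0$, it stays at $k$ with probability $\theta$ and otherwise samples uniformly from $S_0$.*
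2. *From $k\notin S_0$, it either stays at $k$ or strictly lowers $U$, and $\sum_jN(k,j)U(j)\le\theta U(k)$.*

*Let $\pi\propto e^{-LU}$. As $L\to\infty$, there are $\pi$-reversible kernels $M\to N$ such that $D_{\rm KL}[\mu M\|\pi]\le(\theta+o(1))D_{\rm KL}[\mu\|\pi]$, uniformly in $\mu$.*

*Proof.* For $j\ne k$, set

$$Q(j,k):=\begin{cases}N(j,k),&U(k)\le U(j),\\ \pi(k)N(k,j)/\pi(j),&U(k)>U(j).\end{cases}$$

These entries satisfy detailed balance and converge to those of $N$. Divide them by $\max\{1,\max_j\sum_{k\ne j}Q(j,k)\}$, which tends to $1$, and fill in the diagonal. This gives a reversible stochastic matrix $P\to N$. Let $M$ apply $P$ with probability $1-1/L$ and otherwise sample from $\pi$.

Let $\Phi(\xi)=(1+\xi)\log(1+\xi)-\xi$, which is convex and nonnegative with $\Phi(0)=0$. Given $\mu$, put $\xi_k=\mu(k)/\pi(k)-1$ and $X_k=1/\pi(k)$, so that $\xi_k\in[-1,X_k]$. By reversibility,

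$$D:=D_{\rm KL}[\mu\|\pi]=\sum_k\pi(k)\Phi(\xi_k),\qquad D_{\rm KL}[\mu M\|\pi]=\sum_j\pi(j)\Phi(\zeta_j),$$

where $\zeta_j=(1-1/L)\sum_kP(j,k)\xi_k$. All estimates below are uniform in $\mu$.

*Terms with $j\in S_0$.* The function $\Phi(\xi)/\xi^2=\int_0^1\frac{1-y}{1+y\xi}\,dy$ is decreasing. For $k\notin S_0$ we have $X_k\to\infty$, and therefore

$$(\pi(k)\xi_k)^2\le D\,\frac{X_k}{\Phi(X_k)}=o(D).$$

On $S_0$, the mass $\pi(k)$ is constant and bounded away from zero. Pinsker's inequality thus gives $\xi_k=O(\sqrt D)$ for $k\in S_0$, and $\sum_k\pi(k)\xi_k=0$ gives $\sum_{k\in S_0}\xi_k=o(\sqrt D)$. Detailed balance gives $P(j,k)=O(\pi(k))$. Combining these facts with $P\to N$ and condition 1,

$$\zeta_j=\theta\xi_j+o(\sqrt D).$$

For $a>-1$ and $\zeta\ge-1$, the inequality $\log y\le y-1$ yields

$$\Phi(\zeta)\le\Phi(a)+(\zeta-a)\log(1+a)+\frac{(\zeta-a)^2}{1+a}.$$

Take $a=\theta\xi_j\ge-\theta$. Then $|\log(1+a)|\le|a|/(1-\theta)$ and $\Phi(a)\le\theta\Phi(\xi_j)$. Hence

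$$\Phi(\zeta_j)\le\theta\,\Phi(\xi_j)+o(D)\qquad(j\in S_0).\tag{14}$$

*Terms with $j\notin S_0$.* We use the following inequality, valid for $\sigma\in[0,1]$, $X>0$ and $\xi\in[-1,X]$:

$$\Phi(\sigma\xi)\le\sigma\,\frac{\log(1+\sigma X)}{\log(1+X)}\,\Phi(\xi).\tag{15}$$

To see this, note that $v\mapsto\log(1-\sigma+\sigma e^v)$ is convex and vanishes at $0$. Thus $\log(1+\sigma y)/\log(1+y)$ is nondecreasing on $(-1,\infty)$. Eq. (15) follows by comparing $\Phi(\sigma\xi)=\sigma\int_0^\xi\log(1+\sigma y)\,dy$ with $\Phi(\xi)=\int_0^\xi\log(1+y)\,dy$.

Let $\omega=1/(L|S|)$. For $U(k)>U(j)$, put $\sigma_{jk}=(1-1/L)P(j,k)/\omega$. Apply Jensen's inequality to $\zeta_j$, with weight $(1-1/L)P(j,k)$ when $U(k)\le U(j)$ and weight $\omega$ otherwise. These weights sum to at most $1$, so

$$\Phi(\zeta_j)\le\sum_{k:\,U(k)\le U(j)}P(j,k)\Phi(\xi_k)+\sum_{k:\,U(k)>U(j)}\omega\,\Phi(\sigma_{jk}\xi_k).$$

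In the second sum, detailed balance gives $\sigma_{jk}\le\pi(k)/(\omega\pi(j))$. This is at most $1$ for large $L$, and

$$\frac{\log(1+\sigma_{jk}X_k)}{\log(1+X_k)}\le\frac{\log(1+L|S|/\pi(j))}{\log(1+1/\pi(k))}=\frac{U(j)}{U(k)}+o(1).$$

Now apply Eq. (15), multiply by $\pi(j)$, and use $\pi(j)P(j,k)=\pi(k)P(k,j)$. We obtain $\sum_{j\notin S_0}\pi(j)\Phi(\zeta_j)\le\sum_kC_k\,\pi(k)\Phi(\xi_k)$, where

$$C_k=\sum_{j\notin S_0:\,U(j)\ge U(k)}P(k,j)+\sum_{j:\,0<U(j)<U(k)}P(k,j)\frac{U(j)}{U(k)}+o(1).$$

For $k\in S_0$, we have $C_k\to0$. For $k\notin S_0$, condition 2 gives $C_k\to\sum_jN(k,j)U(j)/U(k)\le\theta$. Adding the contribution of Eq. (14) proves the lemma. $\square$

### C.2 Reduction to a Single Chain

Let $W^-=\log p(x)-\log w$ for a forward chain, and $W^+=\log w-\log p(x)$ for a backward chain. For each of the three methods and every real $a$,

$$G^\pm\ge a-K\,\mathbb E(a-W^\pm)_+-\log K.\tag{16}$$

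For single-sample AIS, this follows from $G^\pm=\mathbb EW^\pm$. For the IM-AIS EUBO and the CR-AIS ELBO, it then follows from Eq. (3). In the two remaining cases, bounding an average by a maximum gives $G^\pm\ge\mathbb E\min_kW_k^\pm$, where each $W_k^\pm$ has the single-chain law. Eq. (16) follows from $\min_kW_k\ge a-\sum_k(a-W_k)_+$.

### C.3 The Construction

With $h$ as in Eq. (7), we have $\frac{h-1}{h+1}<\eta\le\frac h{h+2}$. Choose $\theta\in(\frac{h-1}{h+1},\eta)$ with $c(\theta)>c(\eta)-\varepsilon/2$. The integer $h$ is the same for $\theta$ and $\eta$.

Write $u(d)=d(d+1)/2$. On $S=\{0,\dots,T-1\}$, take

$$\pi_0(k)\propto e^{-Lu(k)},\qquad\ell(k)=LTk.$$

An additive constant in $\ell$ changes neither the gaps nor $J$. Under the linear schedule, $\pi_t(k)\propto e^{-L(k-t)(k-t+1)/2}$. For $1\le t<T$, the energy $(k-t)(k-t+1)/2$ equals $u(d)$, where $d$ is the distance from $k$ to $S_0=\{t-1,t\}$.

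Define $N_t$ as follows.

- If $d\notin\{h,h+1\}$, stay in place with probability $\theta$, and otherwise sample uniformly from $S_0$.
- If $d\in\{h,h+1\}$, remain on the same side of $t-\frac12$. Go to distance $h$ with probability $p_d:=(\theta u(d)-u(h-1))/h$, and to distance $h-1$ otherwise.

Since $\frac{h-1}{h+1}<\theta<\frac h{h+2}$, we have $0<p_h<p_{h+1}<1$. In both cases, the expected energy is multiplied by exactly $\theta$. Lemma C.1 therefore gives reversible kernels $M_t\to N_t$, which are $\eta$-contractive for large $L$.

*The limit $L\to\infty$.* Fix $T$. The distributions $\pi_0$ and $\pi_T$ concentrate on $0$ and $T-1$, respectively. Thus

$$\frac J{LT}\to T-1,\qquad\frac{\log p(x)}L\to\max_{k\in S}\big(Tk-u(k)\big)=\sum_{t=1}^T(t-1).$$

Since $\log w=L\sum_tz_t$, the bounded variable $W^-/L$ converges in distribution to

$$Y_T:=\sum_{t=1}^Td_t,\qquad d_t:=t-1-z_t,$$

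where $z_1=0$ and $z_{t+1}\sim N_t(z_t,\cdot)$. The reflection $k\mapsto T-1-k$ exchanges $(\pi_t,N_t)$ with $(\pi_{T-t},N_{T-t})$. As $\tilde M_t=M_t$, the variable $W^+/L$ has the same limit law.

*The limit $T\to\infty$.* The process $d_t$ starts at $0$ and is a homogeneous Markov chain on $\{0,\dots,h+1\}$, with transitions that do not depend on $T$.

- From $d<h$, it moves to $d+1$ with probability $\theta$, and otherwise to a uniform element of $\{0,1\}$.
- From $d\in\{h,h+1\}$, it moves to $h+1$ with probability $p_d$, and otherwise to $h$.

Its only recurrent class is $\{h,h+1\}$. Hence $Y_T/(T-1)$ converges in $L^1$ to the stationary mean $m$ of $d_t$.

To find $m$, let $B=\mathbb E\,u(d_t-1)$ at stationarity. We have $\mathbb E[u(d_{t+1}-1)\mid d_t]=\theta u(d_t)$ and $u(d)=u(d-1)+d$, so $B=\theta(B+m)$. On $\{h,h+1\}$ we also have $u(d-1)=hd-u(h)$, so $B=hm-u(h)$. Solving,

$$m=\frac{u(h)}{h-\theta/(1-\theta)}=c(\theta).$$

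Finally, Eq. (16) with $a=L(T-1)c(\theta)$ gives

$$\liminf_{L\to\infty}\frac{G^\pm}{J/T}\ge c(\theta)-K\,\mathbb E\Big|\frac{Y_T}{T-1}-c(\theta)\Big|.$$

The right side exceeds $c(\eta)-\varepsilon$ for all large $T$. For each such $T$, a sufficiently large $L$ proves the proposition. $\square$

### C.4 Realization as a Mutual Information Problem

Given any of our finite examples, partition the circle $\mathbb R/\mathbb Z$ into arcs of lengths $\pi_0(k)$. Let $z$ be uniform, and let $x=z+\nu$, where the independent noise $\nu$ has density $\pi_T(k)/\pi_0(k)$ on arc $k$. Label $z$ by the arc containing $x-z$.

For every $x$, the geometric path from the prior to the posterior gives the label the law $\pi_t$, and $z$ is uniform given its label. Update the label by $M_t$, then draw $z$ uniformly given the new label. This kernel is reversible, inherits Eq. (6) by data processing, and has the same nonzero eigenvalues as $M_t$. For every $x$, the values of $J$ and $G^\pm$ equal those of the finite example.

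## D Proof of Prop. 3.3 (A Spectral Gap Does Not Suffice)

Fix an integer $n>2T/\varepsilon$ and a point $\beta^*\in(0,1)$ outside the schedule. On $\{0,\dots,n\}$, take $\ell(k)=Lk$ and $\pi^\beta(k)\propto e^{L(\beta-\beta^*)k}$. Let $M_t$ step up with probability $\rho_t=(1+e^{-L(\beta_t-\beta^*)})^{-1}$ and down otherwise, rejecting steps that leave the space. This kernel is $\pi_t$-reversible.

Its symmetrization is tridiagonal, with off-diagonal entries $\sqrt{\rho_t(1-\rho_t)}$ and diagonal $(1-\rho_t,0,\dots,0,\rho_t)$. As $L\to\infty$, each $\rho_t$ tends to $0$ or $1$, so this matrix converges to a rank-one projection. All nontrivial eigenvalues therefore tend to $0$.

Each chain moves at most one site per step, and $\log w/L$ is a weighted average of its positions. Hence

$$\log w\le L(z_1+T)\quad\text{(forward)},\qquad\log w\ge L(z_T-T)\quad\text{(backward)}.$$

As $L\to\infty$, we have $\mathbb E_{\pi_0}z\to0$ and $\mathbb E_{\pi_T}z\to n$. Apply Eq. (16) with $a=\log p(x)-LT$ for $G^-$, and with $a=L(n-T)-\log p(x)$ for $G^+$. Adding the two bounds gives

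$$G^-+G^+\ge L(n-2T)-o(L).$$

Since $J\le Ln$ and $2T/n<\varepsilon$, the result follows for large $L$. $\square$

## E Proofs for Mutual Information Estimation

### E.1 Proof of Cor. 4.1

The schedule is $\alpha$-regular with $\alpha=\lambda/T$, and

$$\delta_t=(e^\alpha-1)\Big(\beta_t+\frac1{e^\lambda-1}\Big).$$

In the notation of App. B, summation by parts and $v_{t+1}\ge s_t$ give

$$\sum_{t=0}^{T-1}\beta_t(v_{t+1}-v_t)=v_T-\sum_{t=0}^{T-1}\delta_tv_{t+1}\le\psi'(1)-\psi(1)=D_{\rm KL}[\pi_T\|\pi_0].$$

Since $v_T-v_0=J$, we conclude that

$$\mathbb E_{p(x)}\Gamma\le(e^\alpha-1)\Big(\bar A+\frac{\bar J}{e^\lambda-1}\Big).$$

By assumption $\alpha\le c\alpha\le1/5$. Therefore $(e^\alpha-1)(1-c\alpha)^{-2}\le(5/4)^3\alpha\le2\alpha$. Applying Prop. 3.1 to both gaps proves the corollary. $\square$

### E.2 Proof of Prop. 4.2

The kernels are reversible, and Eq. (6) follows from convexity of the KL divergence.

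Fix $x$, and couple the forward and backward chains so that they resample at the same indices. Together with the endpoints, write these indices as $0=t_0<\dots<t_N=T$. Then $\mathbb EN=1+(1-\eta)(T-1)$.

Conditionally on these indices, for $t_j<t\le t_{j+1}$, the state $z_t$ has law $\pi_{t_j}$ in the forward chain and $\pi_{t_{j+1}}$ in the backward chain. With $\Lambda:=\int_0^1\sqrt{\psi''(\beta)}\,d\beta$,

$$G^-+G^+=\mathbb E\sum_{j=0}^{N-1}(\beta_{t_{j+1}}-\beta_{t_j})\int_{\beta_{t_j}}^{\beta_{t_{j+1}}}\psi''(\beta)\,d\beta\ \ge\ \mathbb E\,\frac{\Lambda^2}N\ \ge\ \frac{\Lambda^2}{\mathbb EN}.$$

Here we used Cauchy–Schwarz within each interval and across intervals, followed by Jensen's inequality.

Under $\pi^\beta$, the coordinates of $x-\sqrt\gamma\,z$ are independent Gaussians with variance $\gamma/(1+\beta\gamma)$. Thus

$$\psi''(\beta)=\mathrm{Var}_{\pi^\beta}\ell\ge\frac n2\Big(\frac\gamma{1+\beta\gamma}\Big)^2,\qquad\Lambda^2\ge\frac n2\log^2(1+\gamma).$$

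For this model, $I=\frac n2\log(1+\gamma)$ and $\bar J=\frac n2(1+2\gamma)-\frac n2=n\gamma$. Since $\gamma\ge e^2-1$, we have $\bar J/I=2\gamma/\log(1+\gamma)\le\gamma$. Therefore $\Lambda^2\ge I\log(1+\bar J/I)$ for every $x$. Averaging over $x$ completes the proof. $\square$
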